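\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\Aut}{{\rm Aut}}
\newcommand{\rk}{{\rm rk}\,}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\diag}{{\rm diag}}
\newcommand{\ot}{\otimes}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\fe}{\varphi}
\newcommand{\mC}{{\mathbb C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\stm}[2]{\par\medskip\noindent{\bf #1.} {\em #2}\par\medskip}
\newcommand{\eop}{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}\large
On the order and solvability of the automorphism group\\
of a short algorithm for multiplication of $3\times3$ matrices
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Burichenko showed that the automorphism group of a bilinear algorithm of length $l\leq22$
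for multiplying complex $3\times3$ matrices embeds in $S_l\times S_3$. We prove that, for
all $l\leq23$, this group is a solvable subgroup of $S_l$ of order at most $576$.
For $l=24$ the group can be infinite.
\end{abstract}

\paragraph{1. Introduction. Definitions and the result.}
A search for fast matrix multiplication algorithms becomes much smaller when a symmetry
group is prescribed. It is therefore useful to know which groups can occur.

We work over $\mC$. Let $M$ be the space of $3\times3$ matrices and
$$\cT=\la3,3,3\ra=\sum_{i,j,k=1}^3 e_{ij}\ot e_{jk}\ot e_{ki}\in M\ot M\ot M.$$
The tensor $\la m,n,p\ra$ is defined by the same sum with $i\leq m$, $j\leq n$, $k\leq p$.
An algorithm, or {\em decomposition}, of length $l$ is a multiset $\cP$ of $l$ nonzero
{\em terms} $x_t\ot y_t\ot z_t$ with sum $\cT$. The rank of a tensor is the least length
of a decomposition of it. We use the following known ranks.

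\stm{Proposition 1}{$\rk\la1,m,n\ra=mn$, $\rk\la2,2,2\ra=7$ {\rm\cite{Wi}},
$\rk\la2,2,3\ra=11$ {\rm\cite{Al}}, $\rk\la2,3,3\ra=15$ {\rm\cite{HK,Y2}}, and
$\rk\cT\geq19$ {\rm\cite{Bl}}. These ranks do not depend on the order of the three indices.}

The lower bound $15$ is recent. Yang \cite{Y2} credits its first proof to Burichenko;
see also \cite{TPSR}.

Let $\Gamma$ be the group of linear maps that fix $\cT$ and are composed of isomorphisms
of the three tensor factors and a permutation of them. By \cite{dG,B2},
$\Gamma=\Gamma^0\rtimes S_3$. Here $\Gamma^0\cong PGL(3,\mC)^3$ consists of the maps
$$T(a,b,c)\colon x\ot y\ot z\mapsto axb^{-1}\ot byc^{-1}\ot cza^{-1},$$
and $S_3$ is generated by $x\ot y\ot z\mapsto z\ot x\ot y$ and
$x\ot y\ot z\mapsto y^\top\ot x^\top\ot z^\top$. The group $\Aut(\cP)$ is the stabilizer
of $\cP$ in $\Gamma$. If a term is repeated, we number its copies and let the group preserve
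the numbers, so that it acts on a set of $l$ elements.

The closest earlier result is due to Burichenko \cite{B4}: if $l\leq22$, then $\Aut(\cP)$
embeds in $S_l\times S_3$. This bounds its order by $6\cdot22!\approx6.7\cdot10^{21}$.
Other work deals with particular groups. A certain subgroup $S_4\times S_3$ is excluded for
$l\leq23$ in \cite{B3}, and several groups are excluded for short decompositions over
${\mathbb F}_2$ by computer in \cite{Y1}. Symmetric decompositions of length $23$ do
exist: Laderman's algorithm has group $S_4$ \cite{B1}, and there are more examples
in~\cite{BILR}. Over ${\mathbb F}_2$ the rank of $\cT$ is now known to be $23$ \cite{To},
but this does not settle the complex case.

\stm{Theorem 2}{Let $\cP$ be a decomposition of $\la3,3,3\ra$ over $\mC$ of length
$l\leq23$. Put $G=\Aut(\cP)$ and $H=G\cap\Gamma^0$. Then

{\rm(a)} $G$ acts faithfully on $\cP$, so it embeds in $S_l$;

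{\rm(b)} $G$ is solvable;

{\rm(c)} $|H|\leq216$, and $|H|\leq96$ if $[G:H]\geq3$. In particular, $|G|\leq576$.}

The range $l\leq23$ in (a) and (c) is best possible. Take a decomposition of length $15$
for the part of $\cT$ with $i\leq2$, and add the nine summands with $i=3$. All $24$ terms
are fixed by every $T(\diag(1,1,t),1,1)$. We do not claim that the number $576$ is
best possible.

Parts (b) and (c) are the main content. Part (a) needs little more than the argument
of \cite{B4} and the value $\rk\la2,3,3\ra=15$. That argument splits $\cT$ along the
eigenspaces of an automorphism fixing every term. In Sections 2 and 3 we adapt it to
diagonal groups that move the terms, counting orbits in place of terms. Sections 4--7
pass from diagonal subgroups to the whole group.

\paragraph{2. Blocks.}
From now on $\cP$, $G$, $H$ are as in Theorem 2. The matrices $a,b,c$ act on three copies
$V_1,V_2,V_3$ of $\mC^3$, and the tensor factors are
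$$M_1=V_1\ot V_2^*,\qquad M_2=V_2\ot V_3^*,\qquad M_3=V_3\ot V_1^*.$$
The group $S_3\leq\Gamma$ permutes the $V_i$ up to duality, so we may renumber them freely.
The $x_t$ span $M_1$, the $y_t$ span $M_2$, and the $z_t$ span $M_3$. Let $H_i$ be the image
of $H$ in $PGL(V_i)$ and $N_i$ the kernel.

Call $D\leq H$ {\em diagonal} if it acts by diagonal matrices in suitable bases of all
three $V_i$. Normalizing the first diagonal entries to $1$ makes these actions linear.
The dimensions of the eigenspaces of $D$ in $V_i$ form one of the partitions $3$, $21$,
$111$. The triple of these partitions is the {\em type} of $D$.

In such bases $\cT$ is still the sum of the $27$ {\em monomials}
$e_{ij}\ot e_{jk}\ot e_{ki}$. Choose an eigenspace $U_i$ in each $V_i$. The monomials
belonging to this choice add up to a copy of $\la\dim U_1,\dim U_2,\dim U_3\ra$, which we
call a {\em box}. A {\em block} is a nonzero component of $\cT$ in a space
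$M_{1,\alpha}\ot M_{2,\beta}\ot M_{3,\gamma}$, where $M_{i,\chi}$ is the eigenspace for the
character $\chi$ of $D$. The characters $\alpha,\beta,\gamma$ are the {\em weights} of the
block, and $\alpha\beta\gamma=1$. Each block is a sum of boxes.

Let $\cO$ be the $D$-orbit of a term $x\ot y\ot z$. The component of the sum of $\cO$ in
the space of a block is $|\cO|\,x_\alpha\ot y_\beta\ot z_\gamma$. We call it the
{\em contribution} of $\cO$, and say that $\cO$ {\em meets} the block if it is nonzero.

\stm{Lemma 3}{{\rm(i)} Two boxes of one block have different eigenspaces in each $V_i$.
The rank of a block is the sum of the ranks of its boxes.

{\rm(ii)} A block $B$ is met by at least $\rk B$ orbits.

{\rm(iii)} The blocks met by an orbit with stabilizer $S\leq D$ are parts of a single
block of $S$. In particular, an orbit of length $1$ meets at most one block.}

{\em Proof.} (i) For two boxes with equal weights, the ratio of the characters of their
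eigenspaces in $V_i$ does not depend on $i$. It is nontrivial if the boxes differ. So a
block is a direct sum of at most three boxes. If there are three, all are $\la1,1,1\ra$.
If there are two, one of them has two indices equal to $1$. Rank is additive on a direct
sum when a summand has a tensor factor of dimension at most $2$ \cite{JT}, and this
applies in both cases.

(ii) The contributions add up to $B$.

(iii) The factors $x,y,z$ are eigenvectors of $S$. This determines the restrictions of
$\alpha,\beta,\gamma$ to $S$.\eop

By Proposition 1, the ranks of the boxes add up to $27$ if the type contains $111$, to
$26$ for the types $(21,21,21)$ and $(21,21,3)$, and to $24$ for $(21,3,3)$. The next
statement extends Theorems 2 and 8 of \cite{B4}.

\stm{Proposition 4}{$G$ acts faithfully on $\cP$, and $N_i\cap N_j=1$ for $i\ne j$.}

{\em Proof.} Suppose that $g=T(a,b,c)\ne1$ fixes all terms. Then each $M_i$ is spanned by
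eigenvectors of $g$, so $a,b,c$ are diagonalizable \cite[Lemma 6]{B4}. Lemma 3 for
$D=\la g\ra$ gives $l\geq24$. Hence $H$ acts faithfully, and $G$ is finite.

Suppose that some $g\in G\setminus H$ fixes all terms. After renumbering, $g$ provides an
isomorphism $\psi\colon M_1\to M_2$ with $y_t\in\mC\psi(x_t)$ for all $t$. The map
$x\ot y\ot z\mapsto\psi^{-1}(y)\ot\psi(x)\ot z$ then fixes all terms, so it lies in
$\Gamma$. But an element of $\Gamma$ that exchanges $M_1$ and $M_2$ acts on $M_3$ by a map
$z\mapsto uz^\top v$, and such a map is never scalar.

Finally, let $D\leq N_i\cap N_j$ have prime order $p$. It has at most $p$ boxes, so each
orbit $\cO$ meets at most $|\cO|$ blocks. Again $l\geq24$.\eop

Thus $N_i$ acts faithfully on $V_j$ and commutes with $N_j$ for $j\ne i$. The type of a
nontrivial diagonal subgroup contains the partition $3$ at most once.

\paragraph{3. Orders of diagonal subgroups.}
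Let $D\leq H$ be diagonal of order $n>1$. Let $k$ be the number of its regular orbits,
that is, orbits of length $n$. Let $f(B)$ be the number of non-regular orbits that meet
a block $B$. Then $k+f(B)\geq\rk B$. Call $B$ {\em tight} if equality holds.

\stm{Lemma 5}{Let $B,B'$ be blocks consisting of the single boxes given by
$(U_1,U_2,U_3)$ and $(U_1',U_2',U_3')$. Suppose that they have the same first weight and
that $(U_1,U_2)\ne(U_1',U_2')$. If $B$ is tight, then $f(B')\geq\rk B'$. The same holds
for the second and third weights.}

{\em Proof.} All regular orbits meet $B$, and the contributions form a shortest
decomposition of $B$. Their first factors lie in $U_1\ot U_2^*$, since otherwise a
projection onto this space would remove one of them. So the coordinate projection of
$M_1$ onto $U_1'\ot U_2'^*$ fixes $B'$ and annihilates the contributions of all regular
orbits to $B'$.\eop

\stm{Proposition 6}{For the following types, taken in any order, $|D|$ is bounded as shown.
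$$\begin{array}{ccccc}
(21,21,3)&(21,111,3)&(111,111,3)&(21,21,21)&(21,21,111)\\ \hline
2&4&6&4&8
\end{array}$$}

{\em Proof.} We treat the types in turn, assuming that $n$ exceeds the stated bound. Each
time we first check, by Lemma 3(iii), that an orbit $\cO$ with stabilizer $S\ne1$ meets at
most $|\cO|$ blocks. This is automatic when each block of $S$ contains at most two boxes
of $D$. It then follows that
\begin{equation}\label{count}
23\ \geq\ nk+\sum_B f(B)\ \geq\ nk+\sum_r (r-k)_+\,,
\end{equation}
where $r$ runs over the ranks of the boxes and $u_+=\max(u,0)$.

{\em Type $(21,21,3)$.} The boxes have ranks $11,6,6,3$, and they are also the blocks of
every $S\ne1$. If $n\geq4$, the right side of (\ref{count}) is at least $26$. If $n=3$, its
values for $k=0,\ldots,7$ are $26,25,24,23,23,23,23,25$. So $3\leq k\leq6$ and
$f(B)=(\rk B-k)_+$ for every $B$. Two of the four boxes have the same first weight.
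One of these has rank at least $6$ and is tight, contrary to Lemma 5.

{\em Type $(21,111,3)$.} The ranks are $6,6,6,3,3,3$. A block of $S$ contains at most two
boxes of $D$. For $n\geq5$ and $k=0,\ldots,4$, the right side of (\ref{count}) is at least
$27,26,25,24,26$.

{\em Type $(111,111,3)$.} There are nine boxes of rank $3$. A block of $S$ contains at most
two of them, unless $S$ has type $(21,21,3)$. In that case it contains at most four, and
$|\cO|=n/2\geq4$. Now (\ref{count}) forces $n=7$ and $k\in\{2,3\}$, and the nonnegative
numbers $f(B)-(3-k)$ have sum at most $2k-4$. In particular, at most two boxes are not
tight. Since there are only seven characters, at least three boxes share their first weight
with another box. Lemma 5 gives a box with $f(B')-(3-k)\geq k>2k-4$, a contradiction.

{\em Type $(21,21,21)$.} The ranks are $7,4,4,4,2,2,2,1$. A block of $S$ contains at most
two boxes of $D$. Define the {\em excess} of $B$ as $f(B)-\sum(r-k)_+$, the sum being over
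the boxes of $B$. It is nonnegative. By (\ref{count}) there are two possibilities:
$n=5$, $k=1,2,3,4$, with total excess at most $0,2,1,0$ respectively; or $n=6$, $k=2$,
with total excess $0$.

Let $\delta_i$ be the ratio of the two characters of $D$ on $V_i$. No $\delta_i$ has
order~$2$. Otherwise the subgroup of order $3$ would be trivial on $V_i$, contrary to
Proposition 4 or to the first case. So the $\delta_i$ take at most two values up to
inversion, and we may assume $\delta_2=\delta_1^{\pm1}$.

Suppose that also $\delta_3=\delta_1^{\pm1}$. Pair each box of rank $4$ with the box of
rank $2$ that differs from it in all three places. Two of the three ratios of characters
coincide, so the two boxes share a weight. If they form one block, its excess is positive
by Lemma 3. If not, each is a block, and one of them has positive excess by Lemma 5. The
three pairs give total excess at least $3$, which is too much.

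Otherwise every box is a block. Two different pairs $(U_1,U_2)$ give the same first
weight, and each of them extends to two boxes. These two pairs of boxes have ranks
$(7,4),(2,1)$ or $(4,2),(4,2)$. If a box in one pair is tight, the other pair has excess at
least $\min(k,2)+1$ by Lemma 5. If none of the four is tight, each of them with $r\geq k$
has positive excess; there are at least three such boxes for $k\leq2$, and two for $k=3,4$.
In every case the total excess is too large.

{\em Type $(21,21,111)$.} There are three boxes of rank $4$, six of rank $2$ and three of
rank $1$. If $S$ has partition $111$ on $V_3$, its blocks contain at most two boxes of $D$.
If $S$ has type $(21,21,21)$, they contain at most three, and $|\cO|\geq n/4>2$. Otherwise
they contain at most four, and $|\cO|=n/2>4$. For $k=0,1,2$ the right side of (\ref{count})
is $27$, $n+15$, $2n+6$. All three exceed $23$ when $n\geq9$.\eop

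\stm{Proposition 7}{A diagonal subgroup of $H$ has order at most $24$ or order $28$.}

{\em Proof.} Suppose that $n\geq25$ and $n\ne28$. By Proposition 6 the type of $D$ contains
$111$. So the rank of each block is the number of its monomials.

Give an orbit a score on each block $B$ that it meets. If $\rk B\geq2$, the score is $1$.
If $B$ is a single monomial, the score is $1$ when the contribution is a multiple of $B$,
it is $1/4$ when the coefficient of $B$ in the contribution is zero, and it is $3/4$
otherwise. The scores on $B$ add up to at least $\rk B$. For a monomial this holds because
some contribution involves it, and if that contribution is not a multiple of $B$, there
must be a second one. So the total score is at least $27$. We show that an orbit of length
$c$ scores at most $9c/8$, which gives $l\geq24$.

The stabilizer $S$ of the orbit is nontrivial, as $n>23$. Lemma 3(i) bounds the number of
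monomials in a block of $S$, and Proposition 6 bounds $c=n/|S|$:
$$\begin{array}{l|c|c}
\mbox{type of }S&\mbox{monomials, at most}&c\mbox{, at least}\\ \hline
(21,21,3)&12&13\\
(21,111,3)&6&7\\
(111,111,3)&3&5\\
(21,21,21)&9&8\\
(21,21,111)&5&4\\
(21,111,111),\ (111,111,111)&3&1
\end{array}$$
By Lemma 3(iii), the orbit meets at most $9c/8$ blocks, except possibly when $c=4$ in the
fifth row or $c=2$ in the sixth. In an exceptional case it meets $c+1$ blocks, each a single
monomial. If one of the scores is $1/4$, their sum is at most $c+1/4\leq9c/8$. So assume
that all these monomials occur in the term $x\ot y\ot z$ representing the orbit.

Number the $V_i$ as in the table. Since $S$ has partition $111$ on $V_3$, the monomials
of a block of $S$ have different first factors. If two of them have the same first weight
$\alpha$, then $x_\alpha$ involves two matrix units, and both scores are $3/4$. The first
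weights extend one character of $S$, so they take at most $c$ values. For $c=4$ the sum
of the scores is therefore at most $3+3/2=9c/8$.

For $c=2$ the same reasoning applies to the third weights $\gamma$, because $S$ also has
partition $111$ on $V_2$. The pairs $(\alpha,\gamma)$ of the three blocks occupy three cells
of a $2\times2$ array, and each shares a row or a column with another. So the sum is
$9/4=9c/8$.\eop

\paragraph{4. Subgroups of $PGL(3,\mC)$.}
Let $\omega=e^{2\pi i/3}$ and $\Omega=\diag(1,\omega,\omega^2)$. Let $\cE\cong Z_3^2$ be the
irreducible subgroup of $PGL(3,\mC)$ generated by $\Omega$ and a cyclic permutation matrix.
It is its own centralizer. Its normalizer is the Hessian group $\cE\rtimes SL(2,3)$ of order
$216$. A finite abelian subgroup of $PGL(3,\mC)$ is diagonalizable or conjugate to $\cE$.
By the classical classification (\cite{Bli}, \cite[Section 4.2]{DI}), a finite subgroup of
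$PGL(3,\mC)$ is of one of the following kinds.
\begin{itemize}
\item Reducible. It preserves a plane and a complementary line, and embeds in $GL(2,\mC)$
when the action on the line is normalized to be trivial. Its image in $PGL(2,\mC)$ is cyclic,
dihedral, $A_4$, $S_4$ or $A_5$.
\item Irreducible and monomial. Its diagonal elements form a normal subgroup of index $3$ or $6$.
\item Conjugate to a subgroup of order $36$, $72$ or $216$ of the Hessian group.
\item Isomorphic to $A_5$, $A_6$ or $PSL(2,7)$.
\end{itemize}

We also need two elementary facts.

(F1) Let $A\leq PGL(3,\mC)$ be diagonal with three different eigenspaces, as is the case if
it is finite and not cyclic. Its normalizer is monomial. Its centralizer is diagonal, unless
$A=\la\Omega\ra$, when it consists of the monomial elements inducing even permutations.
Indeed, a centralizing element permutes the three characters by multiplying them by a common
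character.

(F2) A normal subgroup of order $2$, $3$ or $5$ of an irreducible subgroup of $PGL(3,\mC)$
is $\la\Omega\ra$ in a suitable basis. Indeed, its eigenspaces are permuted transitively, so
they are three lines. It has no automorphism of order $3$, so an element inducing a $3$-cycle
centralizes it, and (F1) applies.

\stm{Lemma 8}{{\rm(i)} No $3$-subgroup of $H$ is irreducible on any $M_i$.

{\rm(ii)} If an abelian subgroup $A\leq H$ acts on $V_i$ as $\cE$, then $|A\cap N_i|\leq6$.
Hence an abelian subgroup of $H$ that is not diagonal has order $9m$ with $m\leq6$.}

{\em Proof.} (i) Every orbit of such a subgroup would have at least $9$ terms, hence
exactly $9$. Then $l\leq18$, contrary to Proposition 1.

(ii) Let $i=1$. If $A\cap N_1$ is diagonal, apply Proposition 6. Otherwise it acts as $\cE$
on $V_2$, say. Then so does $A$, and $A\cong\cE\times\cE$ is irreducible on $M_1$, contrary
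to (i).\eop

\paragraph{5. Solvability.}
Regard $y\ot z$ as the operator $m\mapsto\tr(zm)y$ on $M$. Contracting the first factor of
$\cT$ with a matrix $\fe$ gives
\begin{equation}\label{slice}
\sum_t\tr(\fe x_t)\,y_t\ot z_t=(m\mapsto\fe m).
\end{equation}
The operator on the right has rank $3\,\rk\fe$.

\stm{Lemma 9}{{\rm(i)} At least $9$ of the $x_t$ have nonzero trace, at least $15$ are not
scalar, and at least $14$ are not symmetric. The same holds for the $y_t$ and for the $z_t$.

{\rm(ii)} If $\tr(\fe_1\fe_2\fe_3)\ne\tr(\fe_2\fe_1\fe_3)$, then for some term the three
vectors $(\tr\fe_ix_t,\ \tr\fe_iy_t,\ \tr\fe_iz_t)$, $i=1,2,3$, are linearly independent.}

{\em Proof.} (i) For the first claim put $\fe=1$ in (\ref{slice}). For the second, the terms
with non-scalar $x_t$ compute $\fe m$ for traceless $\fe$. The first two rows of such a $\fe$
are arbitrary, so there are at least $\rk\la2,3,3\ra$ of these terms.

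The third claim is a case of Strassen's bound \cite{St}. Let $\fe_i$ be the skew matrix of
$v\mapsto e_i\times v$. The operator $\sum_i\fe_i\ot\fe_i$ is $m\mapsto(\tr m)1-m^\top$,
which is invertible. By (\ref{slice}), the operator
$\sum_t\big(\sum_i\tr(\fe_ix_t)\fe_i\big)\ot(y_t\ot z_t)$ therefore has rank $27$. Each
summand has rank at most $2$ and vanishes if $x_t$ is symmetric.

(ii) The determinants of these triples of vectors add up to
$\pm3\,\tr(\fe_1\fe_2\fe_3-\fe_2\fe_1\fe_3)$.\eop

\stm{Proposition 10}{$H$ is solvable.}

{\em Proof.} Suppose not, and let $L\leq H$ be a minimal non-solvable subgroup. It is
perfect, and it is simple modulo its solvable radical. By the classification, its image on
each $V_i$ is trivial, $A_5$, $SL(2,5)$ or $PSL(2,7)$. So the radical is central, and it is
trivial if $PSL(2,7)$ occurs. Since $A_5$ has Schur multiplier of order $2$, the group $L$
is $SL(2,5)$, $PSL(2,7)$ or $A_5$. Let $K$ denote the stabilizer in $L$ of a term
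$x\ot y\ot z$. Then $[L:K]\leq23$, and $x,y,z$ are eigenvectors of $K$ whose characters have
product $1$.

If $L=SL(2,5)$, every $K$ has even order and so contains the unique involution of $L$. This
contradicts Proposition 4.

Each of the other two groups has two faithful projective representations of degree $3$, and
they come from irreducible linear ones. If $L$ is nontrivial on all three spaces, we may thus
identify $V_1=V_2=V$, so that $L$ acts on $M_1$ by conjugation. When also $V_3\cong V$, we
identify all three spaces.

\smallskip
{\em The group $PSL(2,7)$.} By Proposition 6, a subgroup of order $7$ is nontrivial on each
$V_i$. The group $K$ is either dihedral of order $8$, or one of $A_4$, $S_4$,
$Z_7\rtimes Z_3$, $L$. The last four are irreducible on $V$, so for them $x$ is scalar or
traceless. Since $9+15>23$, Lemma 9(i) shows that there is an orbit of length $21$, and that
$\tr x\ne0$ on it. The other terms are fixed by $L$.

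Let $V_3=V$. On the long orbit $x,y,z$ all have nonzero trace, so they lie in the
two-dimensional commutant of $K$. The factors of a fixed term are scalar. Thus $x,y,z$ are
always linearly dependent, contrary to Lemma 9(ii).

Let $V_3=V^*$. Then $M_2=S^2V\oplus\Lambda^2V$ has no $L$-fixed vector, so $\cP$ is a single
orbit. We have $V|_K=\rho\oplus\det\rho$ with $\rho$ irreducible of degree $2$. The only
linear character of $K$ in $\Lambda^2V$ is $\det\rho$, and it does not occur in $S^2V$. So
the $y_t$ lie in one summand and do not span $M_2$.

\smallskip
{\em The group $A_5$.} Here $K$ is one of $A_5$, $A_4$, $D_{10}$, $S_3$, $Z_5$, $Z_2^2$, $Z_3$,
of index $1,5,6,10,12,15,20$ respectively.

Suppose first that $L$ is trivial on $V_3$. Then $K$ has an eigenvector in $V_2$, so its index
is at least $6$. Its eigenspaces in $V_2$ are lines, so the second factors of an orbit lie in
$V_2\ot\lambda$ for a single $\lambda\in V_3^*$. There are at most three orbits. Hence there are
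exactly three, and their $\lambda$'s form a basis. Each orbit is then a decomposition of a copy
of $\la3,3,1\ra$, and $l\geq27$.

So $V_1=V_2=V$, and $L$ acts on $V$ as the rotation group of the icosahedron. For $K=A_5$ or
$A_4$ the matrix $x$ is symmetric. For $K=D_{10}$ or $S_3$ it is symmetric if its character is
trivial, and skew if its character is the sign. If all orbits had length at most $10$, then
Lemma 9(i) would give at least $16$ skew $x_t$ (a sum of sixes and tens) and $9$ more of nonzero
trace. So there is exactly one orbit of length $12$, $15$ or $20$.

{\em Length $15$.} On this orbit $x$ is symmetric if its character is trivial, and traceless
otherwise. At most $8$ terms remain, contrary to Lemma 9(i).

{\em Length $12$.} There is room for only one orbit $\cO$ of length $6$ or $10$. By Lemma 9(i)
it exists, its $x$ is skew, and $\tr x\ne0$ on the long orbit. If $V_3=V$, then $y$ and $z$ are
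skew on $\cO$ as well, and the product of the three characters is not $1$. Let $V_3\not\cong V$.
Then $Z_5$ fixes a single line in $M_2$ and a single line in $M_3$, and $D_{10}$ acts trivially
on both. So $|\cO|=10$. There are no $L$-fixed terms, so $l=22$. On the long orbit $x$ is fixed
by $Z_5$, and hence its symmetric part is fixed by $D_{10}$. The twelve terms thus form six pairs
with equal symmetric parts. Some symmetric $\fe\ne0$ is orthogonal to five of these parts. For
this $\fe$ the left side of (\ref{slice}) has rank at most $2$, a contradiction.

{\em Length $20$.} The other terms are fixed by $L$. On the long orbit $\tr x\ne0$, so $x$ is
fixed by $K=Z_3$. If $V_3=V$, the same holds for $y$ and $z$. The skew parts of $x,y,z$ then lie
on one line for every term, contrary to Lemma 9(ii) with $\fe_i$ a basis of the skew matrices.
If $V_3\not\cong V$, there are no fixed terms, and the next lemma completes the proof.\eop

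\stm{Lemma 11}{Let $L\cong A_5$ act irreducibly on $V_1=V_2=V$ and on $V_3\not\cong V$. Then
$\cP$ is not a single $L$-orbit of length $20$.}

{\em Proof.} Suppose it is. Let $g$ of order $3$ fix the term $x\ot y\ot z$. As above, $g$ fixes
$x$, hence also $y\ot z$. We regard $z$ as a linear form on $M_2=V\ot V_3^*$. This module is the
sum of irreducible modules of dimensions $4$ and $5$; let $\Pi_4,\Pi_5$ be the orthogonal
projections onto them. The eigenvalues $1,\omega,\bar\omega$ of $g$ have multiplicities $2,1,1$
in the first and $1,2,2$ in the second. Choose orthonormal bases $v_m$ of $V$ and $v'_m$ of
$V_3^*$, where $m=1,0,-1$, on which $g$ acts by $\omega^m$.

In each of the three irreducible summands of $M_1$ the fixed vectors of $g$ form a line. These
lines are spanned by
$$\psi_0=1,\qquad\psi_1=\diag(1,0,-1),\qquad\psi_2=\diag(1,-2,1).$$
Let $\psi$ be one of these matrices, acting on $M_2$ through $V$. For $r,s\in\{4,5\}$ put
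$n_{rs}=\tr(\Pi_r\psi\Pi_s\psi)$. The form $\fe\mapsto z(\Pi_r\fe\Pi_sy)$ on the summand
containing $\psi$ is $g$-invariant. So it equals $z(\Pi_r\psi\Pi_sy)\lambda$, where $\lambda$
is the $g$-invariant form with $\lambda(\psi)=1$. Multiply (\ref{slice}) for $\fe=\psi$ by
$\Pi_r\psi\Pi_s$ and take traces. We obtain
\begin{equation}\label{prop}
n_{rs}=\kappa\,z(\Pi_r\psi\Pi_sy),\qquad
\kappa=\sum_{h\in L/\la g\ra}\tr(\psi\,hxh^{-1})\,\lambda(h^{-1}\psi h).
\end{equation}
The number $\kappa$ depends on $\psi$ but not on $r,s$.

To compute $n_{rs}$, put $p(m,m')=\|\Pi_4(v_m\ot v'_{m'})\|^2$ and $p=p(0,0)$. By Schur's lemma
all row and column sums of this array are $4/3$. An involution inverting $g$ shows that
$p(-m,-m')=p(m,m')$. Hence $p(1,0)=p(0,1)=2/3-p/2$. Also $p(1,0)+p(0,1)+p(-1,-1)=1$, so
$p\geq1/3$.

The cosines of the angles between a threefold axis of the icosahedron and all ten such axes are
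$1$, $\sqrt5/3$, $1/3$, taken $1,3,6$ times. These three sets of axes are the orbits of the
stabilizer of the first, so they correspond to each other in $V$ and $V_3^*$. For
$u=v_0\ot v_0'$, the mean of $|\la hu,u\ra|^2$ over $L$ is therefore
$(1+3\cdot\frac{25}{81}+6\cdot\frac1{81})/10=\frac15$. By the orthogonality relations it equals
$p^2/4+(1-p)^2/5$. Hence $p=8/9$.

Index the basis vectors $v_m\ot v'_{m'}$ of each eigenspace of $g$ by $m=1,0,-1$. On the
$1$-eigenspace, $\Pi_5$ projects onto a unit vector $q_0$ whose coordinates have squared moduli
$\frac19(4,1,4)$. On the $\omega$-eigenspace, $\Pi_4$ projects onto a unit vector $q$ with
squared moduli $\frac19(2,2,5)$. On the $\bar\omega$-eigenspace the order of these is reversed.
Now $n_{45}=n_{54}$ is the sum of $\|\psi v\|^2-\la\psi v,v\ra^2$ over these three unit vectors
$v$, and $n_{rr}=\frac r3\,{\rm tr}_V\psi^2-n_{45}$. This gives
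$$\begin{array}{c|ccc|c}
&n_{44}&n_{45}&n_{55}&\la\psi q,q\ra\\ \hline
\psi_0&4&0&5&1\\
\psi_1&4/9&20/9&10/9&-1/3\\
\psi_2&4&4&6&1/3
\end{array}$$

If $gy=y$, then $z(\Pi_5\psi_1\Pi_5y)=0$, because $\la\psi_1q_0,q_0\ra=0$. This contradicts
(\ref{prop}). So, replacing $g$ by $g^{-1}$ if needed, we have $gy=\omega y$. By (\ref{prop}),
$z(\Pi_4y)\ne0$. Rescale $y$ and $z$, at the expense of $x$, so that $\Pi_4y=q$ and $z(q)=1$.
Then (\ref{prop}) gives
$$\la\psi y,q\ra=z(\psi q)=(1+n_{45}/n_{44})\la\psi q,q\ra,$$
which is $1,-2,2/3$ for $\psi_0,\psi_1,\psi_2$. Change the phases of the basis vectors so that
$q$ is real. Solving the three equations shows that the coordinatewise products of $q$ with $y$
and with $z$ both equal $\frac19(-5,1,13)$. Hence
$z(y)=\frac{25}{18}+\frac1{18}+\frac{169}{45}=\frac{26}5$. But (\ref{prop}) for $\psi_0$ gives
$z(y)=1+\frac54$.\eop

\paragraph{6. The order of $H$.}
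By Proposition 7 and Lemma 8, an abelian subgroup of $H$ has order at most $36$, or order $45$
or $54$. So $|H|\leq216$ in each of the following situations.

(A) $H$ has an abelian subgroup of index at most $4$.

(B) $H$ has a central subgroup $Z$ with $H/Z\cong S_4$.

\noindent Indeed, in (B) the preimage of $Z_4$ is abelian of index $6$, and its order is divisible
by $4$. Every proper subgroup of $S_4$ has a cyclic subgroup of index at most $4$. So (A) or (B)
holds whenever $H/Z$ embeds in $S_4$ for a central subgroup $Z$.

\stm{Proposition 12}{$|H|\leq216$.}

{\em Proof. Case 1: some $N_i$, say $N_3$, contains a normal subgroup $A$ of $H$ isomorphic to
$Z_2^2$ or $Z_3^2$.} Let $C$ be the centralizer of $A$ in $H$; it contains $N_1$. On each of
$V_1,V_2$ the group $A$ acts as $\cE$ or as a non-cyclic diagonal group. So both images of $C$
are abelian, and $C$ is abelian.

If $A\cong Z_2^2$, then $[H:C]\leq6$ by (F1), and $|C|\leq36$ because $4$ divides it.

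If $A\cong Z_3^2$, it is not diagonal, by Proposition 6. Say it acts as $\cE$ on $V_1$. Then
$H/C\leq SL(2,3)$, $|C|=9|N_1|$, and $|N_1|\leq6$ by Lemma 8. If $A$ is diagonalizable on $V_2$,
then $H/C$ also embeds in $S_3$. So $|H/C|\leq3$ and $|H|\leq162$. Otherwise $N_1$ acts on $V_2$
as an $H$-invariant subgroup of $\cE$. Then either $N_1=1$ and $|H|\leq216$, or $|N_1|=3$. In
the latter case $H/C$ stabilizes a subgroup of order $3$ of $A$, and $|H|\leq27\cdot6$.

\smallskip
{\em Case 2: two of the $H_i$, say $H_1$ and $H_2$, are reducible.} Let
$\pi_1,\pi_2\colon H\to PGL(2,\mC)$ be the actions on the invariant planes. If both images are
cyclic or dihedral, then (A) holds. So let $\pi_1(H)$ be $A_4$ or $S_4$, and put $Y=\ker\pi_2$.

If $\pi_1(Y)=1$, then $Y$ is central in $H$. The solvable group $\pi_2(H)$ maps onto $\pi_1(H)$,
so it is $A_4$ or $S_4$, and (A) or (B) holds.

If $\pi_1(Y)\ne1$, then $\pi_1([H,Y])$ contains the normal four-group of $\pi_1(H)$. The group
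$[H,Y]$ lies in $N_2$, so its action on $V_1$ embeds it in $SL(2,\mC)$. The preimage $Q$ of the
four-group in $[H,Y]$ is therefore a quaternion group, normal in $H$ and faithful on $V_1$ and
$V_3$. On each of these spaces its central involution defines an $H$-invariant plane and line,
and $Q$ is irreducible on the plane. So the centralizer $Z$ of $Q$ is scalar on both planes, and
hence central in $H$. Since $H/Z\leq\Aut(Q)\cong S_4$, again (A) or (B) holds.

\smallskip
{\em Case 3: $H_1$ and $H_2$ are irreducible, and Case 1 does not occur.} A normal subgroup of
prime order is faithful on $V_1$ or $V_2$. By (F2), its order is not $2$ or $5$. So abelian normal
subgroups have order at most $36$. A minimal normal subgroup of $H$ contained in some $N_i$ is
elementary abelian. It is not $Z_3^2$, so it is diagonal of order at most $6$. Thus it has
order~$3$.

{\em Case 3a: $N_3=1$.} Then $H\cong H_3$. If $H_3$ is reducible, (A) or (B) holds. Otherwise $H$
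lies in the Hessian group or has an abelian normal subgroup of index at most $6$.

{\em Case 3b: $N_3\ne1$.} Take a normal subgroup $A\leq N_3$ of $H$ of order $3$. By (F2) it acts
as $\la\Omega\ra$ on $V_1$ and $V_2$, and $H$ is monomial on both. Let
$\sigma_1,\sigma_2\colon H\to S_3$ be the resulting transitive actions. The group
$C=\ker\sigma_1\cap\ker\sigma_2$ is abelian. Each $\sigma_i(h)$ is odd exactly when $h$ inverts $A$,
so $[H:C]\in\{3,6,9,18\}$. For the first two values we are done.

Let $9$ divide $[H:C]$. If $C\cap N_2\ne1$, it contains a normal subgroup $A'$ of $H$ of order $3$,
acting as $\la\Omega\ra$ on $V_1$. The group $AA'$ has nine different characters on $M_1$. A Sylow
$3$-subgroup contains $AA'$ and permutes the nine eigenlines transitively, contrary to Lemma 8(i).
So $C\cap N_2=1$, and likewise $C\cap N_1=1$. Choose $h$ with $\sigma_1(h)$ a $3$-cycle and
$\sigma_2(h)=1$. Then $[h,C]\leq C\cap N_2=1$. The diagonal elements of $PGL(V_1)$ commuting with
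$h$ form the group $\la\Omega\ra$. Hence $|C|=3$ and $|H|\leq54$.\eop

\paragraph{7. End of the proof of the main theorem.}
In view of Propositions 4, 10 and 12, and since $G/H\leq S_3$, only the following remains.

\stm{Proposition 13}{If $[G:H]\geq3$, then $|H|\leq96$.}

{\em Proof.} Some element of $G$ permutes the tensor factors cyclically. Conjugation by it is an
automorphism $\tau$ of $H$ that cyclically permutes the three projective representations $V_i$, up
to equivalence. In particular it permutes the $N_i$, and the $H_i$ are conjugate in $PGL(3,\mC)$.
We return to the cases of the last proof.

{\em Case 1.} The group $Z_3^2$ does not occur, since it gave $|N_1|\leq6<|N_3|$. For $A\cong Z_2^2$,
the group $C$ contains $A$ and a copy of $A$ in $N_1$. So $16$ divides $|C|$. By Proposition 7 and
Lemma 8, $|C|=16$, and $|H|\leq96$.

{\em Case 2.} All $H_i$ are reducible, so all abelian subgroups are diagonal. In situation (B) the
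$H_i$ are non-abelian. By (F1) the type of $Z$ does not contain $111$, so $|Z|\leq4$ by
Proposition 6, and $|H|\leq96$. In situation (A) we have $|H|\leq96$, unless the abelian subgroup has
order $28$ and index $4$. In that event $H$ has a unique subgroup of order $7$. Its type contains
$111$ by Proposition 6, and so equals $(111,111,111)$ because of $\tau$. By (F1) its centralizer is
diagonal and has index at most $2$, as $3$ does not divide $|H|$. This contradicts Proposition 7.

{\em Case 3.} All $H_i$ are irreducible. Suppose that $|H|>96$ and that we are not in Case 3a with
$H$ the full Hessian group. Then $H$ has an abelian normal subgroup $C$ of index $3$ or $6$, which is
the kernel of its action on three coordinate lines in $V_3$ (Case 3a) or in each of $V_1,V_2$
(Case 3b).

Suppose that $C$ is diagonal. Then $|C|\leq28$, so the index is $6$. The groups $C\cap N_i$ are
$3$-groups. So for $p\ne3$ the Sylow $p$-subgroup of $C$ is an $S_3$-invariant subgroup of the
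diagonal torus of $PGL(3,\mC)$. The $p$-torsion $Z_p^2$ of the torus is an irreducible $S_3$-module,
so this subgroup has square order. Thus $|C|$ is a power of $3$ times a square. Proposition 7 gives
$|C|\leq16$, a contradiction.

Suppose that $C$ is not diagonal. In Case 3a this means $|C|=9$, which is too small. In Case 3b the
group $C$ acts as $\cE$ on $V_3$, and $|C|=27$ by Lemma 8. It has index $3$ in the normal Sylow
$3$-subgroup $P$, which is non-abelian by Lemma 8. The image $C'$ of $C$ under $\tau$ or $\tau^{-1}$
is diagonalizable on $V_2$ but not on $V_1$. So $C'\ne C$, and $C'$ contains an element inducing a
$3$-cycle on $V_2$. It also contains $A$, because $A$ is central in $P$ and $P$ is non-abelian. These
generate a copy of $\cE$ on $V_2$, a contradiction.

\smallskip
It remains to exclude $H=A\rtimes SL(2,3)$, with $A\cong Z_3^2$, acting as the Hessian group on each
$V_i$. Commutators of matrices define three nondegenerate alternating forms on $A$, one for each
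$V_i$. In cyclic order, each is $\det(\tau|_A)=\pm1$ times the preceding one. The cycle has odd
length, so the forms coincide. Hence we can choose bases in which the three actions agree on $A$.
After conjugation by elements of $\cE$, they also agree on the central involution $\iota$ of
$SL(2,3)$. The quotient of two images of an element of $SL(2,3)$ then centralizes both $\cE$ and
$\iota$, so it is trivial. Thus the three actions coincide, and $H$ acts on each $M_i$ by conjugation.

Let $\hat u$ be a matrix representing $u\in A$. Define the {\em support} of a matrix $x$ as
$\{u\in A\mid\tr(\hat ux)\ne0\}$. Take generators $u,v$ of $A$ and apply Lemma 9(ii) to
$\hat u,\hat v,(\hat u\hat v)^{-1}$. We get a term whose factors $x,y,z$ are linearly independent and
whose three supports together contain $u$ and $v$. Its stabilizer $K$ has order at least $216/23>9$.
Each support is $K$-invariant and lies in one coset of the orthogonal complement of $K\cap A$ with
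respect to the commutator form.

If $K\geq A$, the supports are single elements. Then $K$ centralizes $u$ and $v$, so $K=A$, which is
too small.

If $|K\cap A|=3$, the image of $K$ in $SL(2,3)$ stabilizes $K\cap A$ and has order greater than $3$.
So it has order $6$ and contains $\iota$, which inverts $A$. The subgroup $K\cap A$ is its own
orthogonal complement, and none of its other cosets is stable under inversion. So all three supports
lie in $K\cap A$, and they cannot contain both $u$ and $v$.

If $K\cap A=1$, then $K\cong SL(2,3)$, since this group has no subgroup of order $12$. It preserves a
line and a plane in $\mC^3$ and acts projectively on the plane as $A_4$. So $M$ is a sum of irreducible
$K$-modules of dimensions $1,1,2,2,3$. The eigenvectors of $K$ span a space of dimension $2$, contrary
to the independence of $x,y,z$.\eop

Hence $|G|\leq\max(2\cdot216,\ 6\cdot96)=576$, and Theorem 2 is proved.

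\end{document}
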